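# When Source Error Controls Target Error: A Complete Graphical Criterion for Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning algorithms make the error small in the source domains. This paper determines when that forces a small error in an unseen target, given a selection diagram with latent confounding and any number of sources. The obstruction is a subgraph that we call a *breach*, which can be found in polynomial time. For every diagram over high-dimensional variables and all regular source distributions, source risk bounds worst-case target risk up to a dimension-free constant if and only if there is no breach. If there is one, the diagram determines a unique smallest set of attributes whose worst-group risk gives such a bound. Categorical variables create a third regime. Under a restriction on how they are confounded, we classify diagrams into those where risk transfers linearly, transfers more slowly, or does not transfer. The middle case rests on the hypergraph removal lemma. On one six-variable diagram it implies Roth's theorem on arithmetic progressions, and no polynomial rate is possible.

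## 1 Introduction

A predictor is trained where data can be collected and is used wherever it is needed. The guarantees of learning theory, such as consistency, rates and coverage, concern the training population. To be useful elsewhere they need one more implication: a small error in the sources must force a small error in the target.

The statistical literature usually assumes this implication, through a bounded density ratio [2] or a transfer exponent [3]. Both are conditions on the target distribution, which in domain generalization is never observed. The causal literature starts instead from assumptions about which mechanisms may change. It has identified invariant predictors and conditions for their worst-case optimality [4, 5, 6]. It also has complete algorithms for deciding whether a target quantity is *transportable*, that is, uniquely determined by the sources [7, 8]. These results rest on equalities between domains.

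Jalaldoust, Bellot and Bareinboim [1] turned to inequalities. Their *partial transportability* task maximizes the target risk of a predictor over all causal models that fit the data and the diagram. Their examples show that a classifier can generalize well although its risk is not transportable. Later work bounds individual causal factors in closed form [9] and determines, for a class of diagrams, when sharp causal bounds reduce to a linear program [10]. These methods treat one query at a time, over finite alphabets. They leave open which diagrams turn a small source error into a guarantee, and whether the guarantee survives in high dimension. We make three contributions.

- **Section 2.** We define breaches and give an algorithm that finds them. It also bounds the target distribution from both sides, without optimizing over causal models (Thm. 1).
- **Section 3.** For high-dimensional variables, we characterize the groupings whose worst-group source risk controls the target risk, in every selection diagram (Thm. 2). The trivial grouping corresponds to ordinary risk minimization.
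- **Section 4.** We allow categorical variables with nearly deterministic mechanisms and prove a trichotomy of transfer rates (Thm. 3). A criterion for classification follows (Corol. 1).

**Preliminaries.** Let $\mathbf V$ be a set of $n$ variables. A variable $V$ is either *categorical*, with a finite domain $\Omega_V$ of size at least two, or *high-dimensional*, with domain $\{0,1\}^{d_V}$ for some $1\le d_V\le\infty$. Our constants may depend on the categorical domains, but never on the $d_V$. The case $d_V=\infty$ covers continuous variables, since every atomless standard probability space is isomorphic to $\{0,1\}^\infty$. Densities are taken with respect to the uniform measure $\mu$, and suprema and infima of functions are essential.

**Definition 1 (Selection diagram and compatible targets).** Let $\mathcal G$ be an acyclic graph on $\mathbf V$ with directed and bidirected edges. A structural causal model (SCM) on $\mathcal G$ has an independent uniform latent variable for each bidirected clique. Each $V$ has a *mechanism*, a conditional density $k_V(v\mid pa_V,u_V)$ given its parents and the latents of the cliques containing it.

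A *selection diagram* adds sets $\Delta_1,\dots,\Delta_K\subseteq\mathbf V$. A *tuple* consists of $K$ source SCMs and a target SCM with $k^i_V=k^*_V$ for $V\notin\Delta_i$. Source $i$ *shares* a set $\mathbf D$ if $\mathbf D\cap\Delta_i=\emptyset$. A tuple is *compatible* with $\mathbb P=(P^1,\dots,P^K)$ if it entails these source distributions, and its target distribution $P^*$ is then a *compatible target*. $\square$

Mechanisms may ignore arguments, and source densities are assumed positive. For finite variables densities always exist, and this is the nonparametric setting of [1].

The *c-components* of $\mathbf F\subseteq\mathbf V$ are the bidirected components of the induced subgraph on $\mathbf F$. The *c-factor* $Q[\mathbf F]=\mathbb E_{\mathbf U}\prod_{A\in\mathbf F}k_A$ is the density of $\mathbf F$ under an intervention on all other variables [11]. It depends only on $\mathbf F$ and its parents. The definition gives three rules.

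- **(Q1)** $Q[\mathbf F\cup\mathbf F']=Q[\mathbf F]\,Q[\mathbf F']$ if the sets are disjoint and no bidirected edge joins them.
- **(Q2)** $\int Q[\mathbf F]\,d\mu_A=Q[\mathbf F\setminus\{A\}]$ if $A\in\mathbf F$ has no child in $\mathbf F$.
- **(Q3)** $Q^*[\mathbf D]=Q^i[\mathbf D]$ if source $i$ shares $\mathbf D$.

## 2 Risk Transfer through Partial Transportability

A *loss* on $\mathbf W\subseteq\mathbf V$ is a nonnegative function $\psi$ of $\mathbf W$. Examples are the misclassification indicator, a squared estimation error, and the miscoverage indicator of a prediction set. Its risk and its worst-group risk [12] for attributes $\mathbf Z\subseteq\mathbf V$ are

$$R_P(\psi)=\mathbb E_P[\psi],\qquad R^{\mathbf Z}_P(\psi)=\sup_{\mathbf z}\mathbb E_P[\psi\mid\mathbf z].$$

We ask when these quantities in the sources control $R_{P^*}(\psi)$ for every compatible target. The next example shows that transportability is not necessary and that an invariant mechanism is not sufficient.

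**Example 1 (A confounded chain).** Consider $X_1\to X_2\to Y$ with $X_1\leftrightarrow Y$ and one source. If only $X_1$ shifts, $P^*(y)$ is not transportable. However, $X_1$ reaches $Y$ only through the known channel $p(x_2\mid x_1)$, and

$$p^*(y)\le\int \Big(\sup_{x_1}p(x_2\mid x_1)\Big)\,p(y\mid do(x_2))\,d\mu(x_2).$$

Now let $X_2$ shift as well. Take values in $\mathbb Z_m$, let $U$ be the confounder, and set $Y=X_2-U$. In the source, $X_1$ and $X_2$ are fresh uniform draws. In the target, $X_1=U$ and $X_2=X_1$. The effect $P(y\mid do(x_2))$ is identifiable and invariant. Yet the event $Y=0$ has probability $1/m$ in the source, under every intervention on the features, and probability one in the target. $\square$

**Definition 2 (Breach).** A *breach* for $\mathbf W$ is a nonempty set $\mathbf F\subseteq\mathbf V$ such that

1. every variable of $\mathbf F\setminus\mathbf W$ has a child in $\mathbf F$, and
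2. no c-component of $\mathbf F$ is shared by any source.

Let $\mathbf B$ be the union of all breaches for $\mathbf W$, and let $\mathbf T=\mathbf B\cup Pa(\mathbf B)$. The *exposed* variables are $\mathrm{Ex}(\mathbf W)=\mathbf W\cap\mathbf T$. $\square$

Every breach meets $\mathbf W$, so $\mathrm{Ex}(\mathbf W)$ is empty exactly when there is no breach. A breach may span several c-components, unlike the hedges of identification theory [13]. When both features shift in Example 1, $\{X_1,X_2,Y\}$ is a breach for $\{Y\}$, with components $\{X_1,Y\}$ and $\{X_2\}$.

> **Algorithm 1 (Peel).** Start with $\mathbf F=\mathbf V$ and apply the following steps in any order until neither applies.
>
> - *Drop:* remove a variable of $\mathbf F\setminus\mathbf W$ that has no child in $\mathbf F$.
> - *Transport:* remove a c-component $\mathbf D$ of $\mathbf F$ that some source $i$ shares, and record the factor $Q^i[\mathbf D]$.
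>
> Return $\mathbf F$, the set $\mathbf N$ of dropped variables, and the recorded factors $q_1,\dots,q_s$.

**Proposition 1.** *Algorithm 1 finds $\mathbf B$ in polynomial time, and every $q_j$ is determined by the observational source distributions.*

The recorded factors may depend on dropped variables. Define

$$\overline q=\prod_j\sup_{\mathbf n}q_j,\qquad \underline q=\prod_j\inf_{\mathbf n}q_j,\qquad \gamma=\sup\,\overline q/\underline q,\qquad \tilde p=\int\prod_jq_j\,d\mu_{\mathbf N}.$$

All four depend only on $\mathbb P$.

**Theorem 1 (Bounds by peeling).** *In every compatible tuple,*

$$\underline q\;Q^*[\mathbf B]\;\le\;p^*(\mathbf v\setminus\mathbf n)\;\le\;\overline q\;Q^*[\mathbf B].\tag{1}$$

*Moreover, $\tilde p$ is the density of a distribution $\tilde P$. If $\gamma<\infty$, then $R_{P^*}(\psi)\le\gamma\,R^{\mathbf T}_{\tilde P}(\psi)$ for every loss $\psi$ on $\mathbf W$.*

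In words, the target is known up to the factor $\gamma$, apart from the c-factor of the breach. The constant measures only the influence of the dropped variables, so the others may be strongly dependent. If there is no breach, $\int\psi\,\overline q\,d\mu$ is a valid bound within a factor $\gamma$ of the tight one.

**Example 2 (Choosing features).** The diagram of [1, Example 2] is, after renaming, $X_1\to Y\to X_3\leftarrow X_2\leftrightarrow Y$, where $X_1$ and $X_2$ shift in every source. For $\mathbf W=\{X_3,Y\}$, the algorithm transports $\{X_3\}$, drops $X_2$, transports $\{Y\}$ and drops $X_1$. There is no breach, which accounts for the robustness of the anti-causal classifier observed there. For the causal predictor, $\mathbf W=\{X_1,Y\}$ and only $X_1$ is exposed. For $\mathbf W=\{X_1,X_2,Y\}$, all three variables are exposed. $\square$

## 3 A Complete Criterion for High-Dimensional Variables

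If the sources never visit a region, source risk says nothing about errors in it. We therefore use an overlap condition.

**Definition 3 (Regular sources).** For $\Gamma\ge1$, the distributions $\mathbb P$ are *$\Gamma$-regular* if they have a *witness*: a compatible tuple in which the mechanisms of high-dimensional variables lie in $[1/\Gamma,\Gamma]$ and those of categorical variables are positive. $\square$

This is a condition on the data. The witness need not be the true tuple, and our guarantees cover all compatible targets, however irregular.

**Theorem 2 (Completeness).** *Let all variables be high-dimensional, let $\mathbb P$ be $\Gamma$-regular, and let $\mathbf W,\mathbf Z\subseteq\mathbf V$.*

*(a) If $\mathrm{Ex}(\mathbf W)\subseteq\mathbf Z$, then for every compatible target, every source $i$ and every loss $\psi$ on $\mathbf W$,*

$$R_{P^*}(\psi)\le\Gamma^{3n}R^{\mathbf Z}_{P^i}(\psi).$$

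*If $\mathbf W$ has no breach, then $\Gamma^{-2n}R_{P^i}(\psi)\le R_{P^*}(\psi)\le\Gamma^{2n}R_{P^i}(\psi)$.*

*(b) Suppose $\mathrm{Ex}(\mathbf W)\not\subseteq\mathbf Z$. For every integer $d\le\min_Vd_V$ and every power of two $m\le2^d$, there are a $\{0,1\}$-valued loss $\psi$ on $\mathbf W$ and a compatible target with positive density such that*

$$\max_iR^{\mathbf Z}_{P^i}(\psi)\le\frac{\Gamma^{2n}}m,\qquad R_{P^*}(\psi)\ge1-n\sqrt{\Gamma m2^{-d}}.$$

*The tuple generating this target agrees with the witness on every interventional distribution of every source.*

In words, worst-group training gives a dimension-free guarantee exactly when the groups include the exposed variables. Otherwise the best constant grows at least in proportion to $2^d$. For continuous variables, the source risk can then tend to zero while the target risk tends to one. This happens at *every* regular $\mathbb P$, and experiments in the sources do not prevent it.

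When there is no breach, every source learning rate holds in the target as well. In addition, within any class of predictors whose losses depend only on $\mathbf W$, a minimizer of the source risk comes within a factor $\Gamma^{4n}$ of the minimax risk that causal robust optimization [1] seeks.

## 4 Categorical Variables and the Three Rates of Transfer

A categorical variable carries a bounded amount of information, but regularity allows it to be nearly deterministic. This combination produces a new kind of transfer.

**Example 3 (Arithmetic progressions).** Let $A_1,A_2,A_3\in\mathbb Z_m$, with $m=2^d$, share a confounder, and let $\Delta_i=\{A_i\}$ for $i=1,2,3$. In the target, the confounder makes them uniform subject to $A_1+A_2+A_3=0$. Source $i$ replaces $A_i$ by a fresh uniform draw, so the three are independent in every source.

Fix $\Lambda\subseteq\{0,\dots,m/2-1\}$ with no nontrivial three-term arithmetic progression. Add three unconfounded binary variables, shared by all sources:

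$$C_{12}=\mathbf 1\{A_1-A_2\in\Lambda\},\quad C_{13}=\mathbf 1\{2A_1+A_3\in\Lambda\},\quad C_{23}=\mathbf 1\{-2A_2-A_3\in\Lambda\}.$$

Let $\psi=C_{12}C_{13}C_{23}$. The last two tested values sum to twice the first, modulo $m$. If all three lie in $\Lambda$, this identity holds over the integers, so they are equal and $A_1+A_2+A_3=0$. Hence

$$R_{P^i}(\psi)=|\Lambda|/m^2,\qquad R_{P^*}(\psi)=|\Lambda|/m.$$

The source risk vanishes as $m$ grows. Whether the target risk must vanish too depends on how dense $\Lambda$ can be. $\square$

**Definition 4 (Transfer modulus).** Fix the diagram, the categorical domains, $\mathbf W$ and $\Gamma$. Let $\omega(\varepsilon)$ be the supremum of $R_{P^*}(\psi)$ over all dimensions $d_V$, all $\Gamma$-regular $\mathbb P$, all compatible targets, and all $[0,1]$-valued losses $\psi$ on $\mathbf W$ with $\max_iR_{P^i}(\psi)\le\varepsilon$. $\square$

**Definition 5 (Blocks).** Let $\mathbf L$ be the set of categorical variables, and let $\mathcal G^\circ$ be $\mathcal G$ without the directed edges that leave $\mathbf L$. Let $\mathbf L_{\mathbf W}$ be the smallest set that contains $\mathbf W\cap\mathbf L$ and the categorical parents of its own members. The *blocks* of $\mathbf W$ are

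$$\mathbf W_0=\mathbf W\setminus\mathbf L,\qquad \mathbf W_C=\{C\}\cup(Pa_C\setminus\mathbf L)\quad\text{for }C\in\mathbf L_{\mathbf W}.$$

The *block condition* holds if some source shares $\mathbf L_{\mathbf W}$ and no block has a breach in $\mathcal G^\circ$. $\square$

Call a diagram *separated* if each c-component that contains a high-dimensional variable contains at most one categorical variable and no child of that categorical variable. This covers all diagrams with variables of a single kind, and all diagrams whose categorical variables are unconfounded. It also covers a single label that shares no c-component with its children.

**Theorem 3 (Trichotomy).** *For every separated selection diagram, every $\mathbf W$ and every $\Gamma\ge1$:*

*(a) If the block condition fails, then $\omega(\varepsilon)=1$ for all $\varepsilon>0$.*

*(b) If it holds and the union of the blocks has no breach in $\mathcal G^\circ$, then $\omega(\varepsilon)\le|\Omega_{\mathbf L}|\,\Gamma^{2n}\varepsilon$.*

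*(c) If it holds and the union has a breach in $\mathcal G^\circ$, then $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, but $\omega(\varepsilon)\ge2^{-n}\varepsilon^{1-1/n}$ for $0<\varepsilon\le1$.*

In words, a breach destroys transfer when a single mechanism, or the loss itself, can see it. When it is spread over several blocks, each of which reports only a categorical summary, it merely slows transfer down.

**Example 3 (continued).** Take $\mathbf W=\{C_{12},C_{13},C_{23}\}$. No block has a breach, since each pair of the $A_j$ is shared by a source. The union has the breach $\{A_1,A_2,A_3\}$, so case (c) applies. An arbitrarily small perturbation makes the binary mechanisms positive, and so $\omega(1/m)\ge|\Lambda|/m$.

The conclusion $\omega\to0$ therefore implies Roth's theorem that progression-free sets have vanishing density. In the other direction, Behrend [14] constructed such sets with $|\Lambda|\ge me^{-c\sqrt{\log m}}$, for an absolute constant $c$. Thus, for small $\varepsilon$,

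$$\omega(\varepsilon)\ge\exp\!\big(-c'\sqrt{\log(1/\varepsilon)}\big).$$

In this diagram, vanishing source risk forces vanishing target risk, but no bound of the form $C\varepsilon^{\alpha}$ with $\alpha>0$ holds. $\square$

For misclassification of a single label, the middle case disappears.

**Corollary 1 (Classification).** *Let the diagram be separated with $\mathbf L=\{Y\}$, and let $\mathbf X\subseteq\mathbf V\setminus\{Y\}$. Write $R_P(h)=P(Y\ne h(\mathbf X))$. Suppose neither $\mathbf X$ nor $\{Y\}\cup Pa_Y$ has a breach in $\mathcal G^\circ$. Then some source $i$ shares $Y$, and*

$$R_{P^*}(h)\le(1+2|\Omega_Y|)\,\Gamma^{2n}R_{P^i}(h)$$

*for all $\Gamma$-regular $\mathbb P$, compatible targets and classifiers $h$. If either set has a breach, there are regular instances with source errors arbitrarily close to zero and target error arbitrarily close to one.*

## 5 Conclusion

Whether source error controls target error can be read from the selection diagram. Breaches play the role for risk inequalities that hedges play for identification. They determine which features can be used with ordinary risk minimization, and which attributes must otherwise define the groups. With categorical variables, transfer can hold for combinatorial reasons that no density ratio or polynomial rate captures.

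# Appendix

## A Extended Related Work

The identification step in Prop. 1 is due to Tian and Pearl [11]. Parity constructions along bidirected spanning trees come from Shpitser and Pearl [13]. Evans [15] used them to characterize the pairs of variables that can be equal while all others remain independent. That is the closest graphical result we know, and it concerns a single domain and specially constructed distributions. Gunsilius [16] showed that a continuous treatment can hide enough information to make instrument validity untestable, a phenomenon related to Thm. 2(b).

Encoding a message in the hash of a sample is an idea from steganography [17], and Lemma 2 uses the second-moment argument of the leftover hash lemma [18]. The modulus $\omega$ is in the spirit of the transfer exponents of [3]. The hypergraph removal lemma is due to Gowers and, independently, to Nagle, Rödl, Schacht and Skokan; we use Tao's formulation [19]. Example 3 adapts the Ruzsa–Szemerédi encoding of progressions [20].

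## B Proofs

### B.1 Proof of Proposition 1

Let $\mathbf F'$ be a breach contained in the current set $\mathbf F$. A dropped variable lies outside $\mathbf W$ and has no child in $\mathbf F$, so it is not in $\mathbf F'$. A c-component of $\mathbf F$ that meets $\mathbf F'$ contains a c-component of $\mathbf F'$, so no source shares it. Thus every breach survives every step. When no step applies, $\mathbf F$ is empty or is itself a breach, so $\mathbf F=\mathbf B$. There are at most $n$ steps, each requiring only children and connected components.

We show by induction that, for every $i$, the factor $Q^i[\mathbf F]$ is positive and determined by $P^i$. Initially it equals $p^i$, and (Q2) handles a drop. For a transport step, fix a topological order. Write $\mathbf F_{\le A}$ and $\mathbf F_{<A}$ for the initial segments of $\mathbf F$. Their factors follow from $Q^i[\mathbf F]$ by (Q2). For a c-component $\mathbf D$ of $\mathbf F$, (Q1) and telescoping give

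$$Q^i[\mathbf D]=\prod_{A\in\mathbf D}\frac{Q^i[\mathbf F_{\le A}]}{Q^i[\mathbf F_{<A}]},\qquad Q^i[\mathbf F\setminus\mathbf D]=\frac{Q^i[\mathbf F]}{Q^i[\mathbf D]}.\tag{2}$$

This completes the induction. $\square$

### B.2 Proof of Theorem 1

Suppose that at some stage the set $\mathbf N'\subseteq\mathbf N$ has been dropped, $q_1,\dots,q_t$ have been recorded, and $\mathbf F$ remains. We claim that

$$p^*(\mathbf v\setminus\mathbf n')\le\Big(\prod_{j\le t}\sup_{\mathbf n}q_j\Big)\,Q^*[\mathbf F],$$

where the suprema run over all of $\mathbf N$. Initially this is an equality.

In a transport step, (Q1) and (Q3) give $Q^*[\mathbf F]=q_{t+1}\,Q^*[\mathbf F\setminus\mathbf D]$, and we bound $q_{t+1}$ by its supremum. When $A$ is dropped, we integrate both sides over $A$. The product of suprema does not depend on $A$, so (Q2) preserves the claim. This proves the upper bound in (1). The same argument with infima proves the lower bound.

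Each transported set was a c-component of what remained at its stage. Hence no bidirected edge joins two transported sets, or joins one to $\mathbf B$. By (Q1), both $\prod_jq_j$ and $Q^*[\mathbf B]\prod_jq_j$ are c-factors of the target. It follows that $\int\tilde p\,d\mu=\int\tilde p\,Q^*[\mathbf B]\,d\mu=1$.

Finally, $\overline q\le\gamma\underline q\le\gamma\tilde p$. Both $\mathbf W$ and $\mathbf T$ avoid $\mathbf N$, and $Q^*[\mathbf B]$ is a function of $\mathbf T$. Therefore

$$R_{P^*}(\psi)\le\gamma\,\mathbb E_{\tilde P}\big[\,\mathbb E_{\tilde P}[\psi\mid\mathbf T]\;Q^*[\mathbf B]\,\big]\le\gamma R^{\mathbf T}_{\tilde P}(\psi).\qquad\square$$

### B.3 Proof of Theorem 2

**Part (a).** By Prop. 1, the $q_j$ can be evaluated in the witness. Hence $\underline q$, $\overline q$ and every $p^i$ lie in $[\Gamma^{-n},\Gamma^n]$. If $\mathbf B=\emptyset$, the two-sided bound follows from (1).

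In general, put $\mathbf E=\mathrm{Ex}(\mathbf W)$. The loss depends on $\mathbf W$, and $Q^*[\mathbf B]$ depends on $\mathbf T$ and integrates to one. Under $\mu$ they are independent given $\mathbf W\cap\mathbf T=\mathbf E$. So (1) and $\mathbf E\subseteq\mathbf Z$ give

$$R_{P^*}(\psi)\le\Gamma^n\int\psi\,Q^*[\mathbf B]\,d\mu\le\Gamma^nR^{\mathbf E}_\mu(\psi)\le\Gamma^nR^{\mathbf Z}_\mu(\psi)\le\Gamma^{3n}R^{\mathbf Z}_{P^i}(\psi).$$

Part (b) needs two lemmas. The first couples the noise inside a breach in a way that no source detects.

**Lemma 1 (Keys).** *Fix a tuple and a set $\mathbf F$ none of whose c-components is shared by a source. For $A\in\mathbf F$ and $\xi\in\mathbb Z_m$, let $\tilde k_A(\cdot\mid pa_A,u_A,\xi)$ be densities whose average over $\xi$ is $k_A^*$. Then there is a tuple with the same source c-factors whose target uses $\tilde k_A(\cdot\mid pa_A,u_A,\xi_A)$ for $A\in\mathbf F$. Here the $\xi_A$ are linear functions of new independent uniform keys in $\mathbb Z_m$, and $\sum_{A\in\mathbf F}\xi_A=0$.*

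*Proof.* In each c-component $\mathbf D$ of $\mathbf F$, choose a bidirected spanning tree and orient its edges. Add an independent uniform key to the latent of each tree edge. Let $\xi_A$ be the sum of the keys entering $A$ minus the sum of those leaving it. Then $\sum_{A\in\mathbf D}\xi_A=0$.

Given a source $i$, root the tree of $\mathbf D$ at a member of $\Delta_i$. The keys can be recovered from the $\xi_A$ of the other vertices, working inward from the leaves. This correspondence is a bijection. Hence $(\xi_A)_{A\in\mathbf F\setminus\Delta_i}$ are independent and uniform, and independent of the old latents.

Use $\tilde k_A$ in the target and in the sources that share $A$, and leave all other mechanisms unchanged. In any c-factor of source $i$, averaging over the keys turns each $\tilde k_A$ back into $k^*_A=k^i_A$. $\square$

The second lemma lets a noisy mechanism carry a symbol. A map $b:\{0,1\}^d\to\mathbb Z_m$ is *balanced* if its fibers have equal size. We apply such maps to the first $d$ bits of a variable.

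**Lemma 2 (Embedding).** *Let $0<k\le\Gamma$ be a density. For each balanced $b$ there are densities $k^r$, $r\in\mathbb Z_m$, whose average is $k$, with the following property. For each fixed $r$, if $b$ is a uniformly random balanced map and $A\sim k^r$, then*

$$\Pr(b(A)\ne r)\le\eta:=\tfrac12\sqrt{\Gamma m2^{-d}}.$$

*Proof.* Put $\pi(r)=\int_{b=r}k\,d\mu$ and $\alpha(r)=\min\{1,1/(m\pi(r))\}$. Define

$$k^r=m\,\alpha(r)\,k\,\mathbf 1\{b=r\}+(1-m\pi(r))_+\,\rho,$$

where $\rho$ is the density proportional to $(1-\alpha(b))k$. The second term is absent if $\pi$ is uniform. The first term has mass $\min\{m\pi(r),1\}$, so $k^r$ is a density.

Over $r$, the first terms average to $\alpha(b)k$. The second terms average to a multiple of $(1-\alpha(b))k$, and comparing masses shows that the multiple is one. So the $k^r$ average to $k$.

Under $k^r$, the probability of $b(A)\ne r$ is at most $(1-m\pi(r))_+$. Write $\pi(r)=\sum_cp_c\mathbf 1\{b(c)=r\}$, where $p_c\le\Gamma2^{-d}$ is the mass of the prefix $c$. For random $b$, these indicators have mean $1/m$ and nonpositive covariances. Thus $\mathbb E\,\pi(r)=1/m$ and $\mathrm{Var}\,\pi(r)\le\Gamma2^{-d}/m$, which gives

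$$\mathbb E(1-m\pi(r))_+=\tfrac12\mathbb E|1-m\pi(r)|\le\tfrac m2\sqrt{\mathrm{Var}\,\pi(r)}\le\eta.\qquad\square$$

**Part (b).** We may assume $\eta<1$, since otherwise $\psi=0$ and the witness suffice. Choose $A_0\in\mathrm{Ex}(\mathbf W)\setminus\mathbf Z$. For each $A\in\mathbf B\setminus\mathbf W$, choose a child $\mathrm{next}(A)\in\mathbf B$. If $A_0\notin\mathbf B$, then $A_0$ is a parent of $\mathbf B$, and we choose a child $\mathrm{next}(A_0)\in\mathbf B$ as well.

Draw independent random balanced maps $b_A$, one for each variable. For $A\in\mathbf B$, define the *request*

$$r_A=\xi_A+\sum_{A':\,\mathrm{next}(A')=A}b_{A'}(A').\tag{3}$$

Let $k=k_A^*(\cdot\mid pa_A,u_A)$ be the mechanism in the witness. Apply Lemma 2 with $b_A$, and set $\tilde k_A=(1-\eta)k^{r_A}+\eta k$. For fixed parents, $r_A$ is a translate of $\xi_A$, so $\tilde k_A$ averages to $k_A^*$. For every choice of the maps, Lemma 1 now gives a compatible tuple. Its target is positive, and its source c-factors, hence its source interventional distributions, are those of the witness.

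In this target, the law of $(Pa_A,U_A,r_A)$ depends only on the maps of variables preceding $A$. Averaging over $b_A$ with Lemma 2 therefore gives $\Pr(b_A(A)\ne r_A)\le2\eta$. By a union bound, there is a fixed choice of maps for which all requests are met with probability at least $1-2n\eta$.

When all requests are met, summing (3) over $\mathbf B$ cancels the keys and the terms from $\mathbf B\setminus\mathbf W$. What remains is

$$\sum_{A\in\mathbf B\cap\mathbf W}b_A(A)=\mathbf 1\{A_0\notin\mathbf B\}\;b_{A_0}(A_0).$$

Let $\psi$ be the indicator of this equation. It is a loss on $\mathbf W$ with target risk at least $1-2n\eta$. Given all variables other than $A_0$, the equation prescribes one value of $b_{A_0}(A_0)$, an event of $\mu$-measure $1/m$. Since $A_0\notin\mathbf Z$, we obtain $R^{\mathbf Z}_{P^i}(\psi)\le\Gamma^{2n}/m$. $\square$

### B.4 Proof of Theorem 3

We use the hypergraph removal lemma in the following form.

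**Lemma 3 (Removal [19]).** *For all $p,t\in\mathbb N$ and $\tau>0$ there is $\delta>0$ with the following property. Consider a product of $p$ finite sets with uniform measure $\mu$. Let $E_1,\dots,E_t$ be events, where $E_j$ depends only on a set $J_j$ of coordinates. If $\mu(\bigcap_jE_j)\le\delta$, then there are events $E_j'$, depending only on $J_j$, with $\mu(E_j')\le\tau$ and $\bigcap_jE_j\subseteq\bigcup_jE_j'$.*

In [19] the sets $J_j$ are distinct and of equal size, which can be arranged by adding one-point coordinates. The lemma also holds with factors $\{0,1\}^\infty$. To see this, approximate each $E_j$ to within $\min\{\tau,\delta\}/(2t)$ by an event on finitely many bits, and add the symmetric difference to $E'_j$. This halves $\delta$ and at most doubles $\tau$.

**Upper bounds.** Assume the block condition, and let source $i$ share $\mathbf L_{\mathbf W}$. Fix a witness $\mathbb M$, a compatible tuple $\mathbb M_0$ with target $P^*$, and a $[0,1]$-valued loss with $R_{P^i}(\psi)\le\varepsilon$.

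Let $\mathbf L_0$ be the union of the entirely categorical c-components, and let $\mathbf U_0$ be their latents. Put $\mathbf L_1=\mathbf L\setminus\mathbf L_0$ and $\mathbf V'=\mathbf V\setminus\mathbf L_0$. Define conditional probabilities $g_C$ as follows.

- For $C\in\mathbf L_1$, $g_C$ is its mechanism in source $i$ of $\mathbb M$, averaged over the latents.
- For $C\in\mathbf L_0$, $g_C$ is its mechanism in source $i$ of $\mathbb M_0$, with the latents kept as arguments.

For $C\in\mathbf L_{\mathbf W}$, the target of the respective tuple gives the same $g_C$. For $\ell\in\Omega_{\mathbf L}$, let $f_0$ and $f_C$ be $\psi$ and $g_C$ with all categorical arguments set according to $\ell$. These functions take values in $[0,1]$. Each depends only on $\mathbf U_0$ and the high-dimensional variables of its block. Below, $\mu$ also covers $\mathbf U_0$.

*Step 1: the source.* By (2), the source factors of the c-components of $\mathbf V$ agree in $\mathbb M$ and $\mathbb M_0$. In $p^i=Q^i[\mathbf V']\,Q^i[\mathbf L_0]$, evaluate the first factor in $\mathbb M$ and the second in $\mathbb M_0$. The high-dimensional mechanisms of $\mathbb M$ are at least $1/\Gamma$, and the variables of $\mathbf L_1$ lie in different c-components.

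Hence $P^i\ge\Gamma^{-n}\hat P$, where $\hat P$ draws the high-dimensional variables and $\mathbf U_0$ uniformly and then draws each $C$ from $g_C$. Since $\mathbf L_{\mathbf W}$ is closed under categorical parents, for every $\ell$,

$$I_\ell:=\int f_0\prod_{C\in\mathbf L_{\mathbf W}}f_C\,d\mu\;\le\;R_{\hat P}(\psi)\;\le\;\Gamma^n\varepsilon.\tag{4}$$

*Step 2: the target.* For a fixed $\ell$, *split* a tuple by deleting $\mathbf L_0$ and feeding the constants $\ell$ to all mechanisms in place of their categorical parents. The result is a tuple on the restriction of $\mathcal G^\circ$ to $\mathbf V'$. Let $P^*_\ell$ be the target of the split of $\mathbb M_0$, together with an independent uniform $\mathbf U_0$. Factor $p^*=Q^*[\mathbf V']\,Q^*[\mathbf L_0]$ and bound the terms for categorical variables outside $\mathbf L_{\mathbf W}$ by one. This gives

$$\mathbb E_{P^*}[\psi\,\mathbf 1\{\mathbf L=\ell\}]\le\mathbb E_{P^*_\ell}[\Phi],\qquad \Phi=f_0\prod_{C\in\mathbf L_{\mathbf W}\cap\mathbf L_0}f_C\prod_{C\in\mathbf L_{\mathbf W}\cap\mathbf L_1}\mathbf 1\{C=\ell_C\}.\tag{5}$$

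Because the diagram is separated, no c-component in $\mathbf V'$ reads its own categorical variable. Its split factor is therefore its original factor with the outside categorical arguments set to $\ell$. Thus the splits of $\mathbb M$ and $\mathbb M_0$ have the same positive source distributions.

Let $\mathbf S\subseteq\mathbf V'$ have no breach in $\mathcal G^\circ$. Suppose its categorical members lie in $\mathbf L_{\mathbf W}$ and their high-dimensional parents lie in $\mathbf S$. Apply Thm. 1 to the split tuple and $\mathbf S$, first dropping the categorical variables outside $\mathbf S$, which are childless in $\mathcal G^\circ$. Evaluate the recorded factors in the split of $\mathbb M$. Each high-dimensional variable contributes at most $\Gamma$. Each categorical variable contributes $g_C$, which involves no dropped variable. So for every $\varphi\ge0$ depending on $\mathbf S\setminus\mathbf L$ and $\mathbf U_0$,

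$$\mathbb E_{P^*_\ell}\Big[\varphi\prod_{C\in\mathbf S\cap\mathbf L}\mathbf 1\{C=\ell_C\}\Big]\le\Gamma^n\int\varphi\prod_{C\in\mathbf S\cap\mathbf L}f_C\,d\mu.\tag{6}$$

A subset of a set with no breach has no breach. In case (b), we may therefore take $\mathbf S$ to be the union of the blocks with $\mathbf L_0$ removed. Then (6) and (4) give $\mathbb E_{P^*_\ell}[\Phi]\le\Gamma^nI_\ell\le\Gamma^{2n}\varepsilon$. Summing (5) over $\ell$ proves (b).

*Step 3: removal.* Now assume only the block condition. Fix $\tau\in(0,1)$, and put $E_j=\{f_j>\tau\}$ for $j\in\{0\}\cup\mathbf L_{\mathbf W}$. By (4),

$$\mu\Big(\bigcap_jE_j\Big)\le\Gamma^n\varepsilon\,\tau^{-n-1}.$$

There are at most $n+1$ events and $n+2^n$ coordinates. So Lemma 3 applies once $\varepsilon$ is below a threshold depending only on $n$, $\Gamma$ and $\tau$. Outside $\bigcup_jE'_j$, some $f_j$ is at most $\tau$. Hence, pointwise,

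$$\Phi\le\tau+\sum_j\mathbf 1_{E'_j}+\sum_{C\in\mathbf L_{\mathbf W}\cap\mathbf L_1}\mathbf 1\{f_C\le\tau\}\,\mathbf 1\{C=\ell_C\}.$$

Apply (6) with $\mathbf S=\mathbf W_j\setminus\mathbf L$ to the terms of the first sum, and with $\mathbf S=\mathbf W_C$ to those of the second. Each term has expectation at most $\Gamma^n\tau$. By (5), $R_{P^*}(\psi)\le|\Omega_{\mathbf L}|(2n+2)\Gamma^n\tau$. As $\tau$ was arbitrary, $\omega(\varepsilon)\to0$.

**Lower bounds.** The constructions below use deterministic mechanisms. To obtain positivity, let every mechanism output a fresh uniform value with a small probability. This preserves the equalities between domains and the averaging condition of Lemma 1, and changes all risks arbitrarily little. Each categorical domain is taken to contain $0$ and $1$. Variables not mentioned are fresh uniform draws.

Give each block a *test*, specified below. Let each $C\in\mathbf L_{\mathbf W}$ output $1$ if its categorical parents all equal $1$ and the test of $\mathbf W_C$ is passed, and $0$ otherwise. Let $\psi$ be the indicator that all of $\mathbf W\cap\mathbf L$ equal $1$ and the test of $\mathbf W_0$ is passed. Every member of $\mathbf L_{\mathbf W}$ has a directed path within $\mathbf L_{\mathbf W}$ to $\mathbf W\cap\mathbf L$. So $\psi=1$ exactly when all tests are passed.

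*No source shares $\mathbf L_{\mathbf W}$.* Let all tests be trivial, but in source $i$ let the variables of $\mathbf L_{\mathbf W}\cap\Delta_i$ output $0$. The source risks are $0$ and the target risk is $1$.

For the remaining cases, let $\mathbf S$ be a block or the union of the blocks, and let $\mathbf F$ be a breach for $\mathbf S$ in $\mathcal G^\circ$. Put $\mathbf O=\mathbf F\cap\mathbf S$ and $o=|\mathbf O|\ge1$. Categorical members of $\mathbf F$ are childless in $\mathcal G^\circ$, so they lie in $\mathbf O$.

Let the high-dimensional variables take values in $\mathbb Z_m$, with $m=2^d$. Choose a child $\mathrm{next}(A)\in\mathbf F$ for each $A\in\mathbf F\setminus\mathbf O$. Define $r_A$ for $A\in\mathbf F$ by (3), with every $b_A$ the identity. Each high-dimensional $A\in\mathbf F$ outputs $r_A$. The test of a block $\mathbf W_j$ may then use $r_A$ for all $A\in\mathbf O\cap\mathbf W_j$.

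Taking the $\xi_A$ to be private uniform noise in every domain gives a witness with $\Gamma=1$, in which the $r_A$ are independent and uniform. Lemma 1 gives a compatible target in which $\sum_{A\in\mathbf O}r_A=0$.

*A block $\mathbf S$ has a breach.* Let its test be $\sum_{A\in\mathbf O}r_A=0$, and let the other tests be trivial. The source risks are $1/m$ and the target risk is $1$. Letting $m$ grow completes (a).

*The union $\mathbf S$ has a breach.* Let each block $\mathbf W_j$ test that $r_A=0$ for all $A\in\mathbf O\cap\mathbf W_j$. The source risks are $m^{-o}$. In the target, $(r_A)_{A\in\mathbf O}$ is a linear image of uniform keys. It is therefore uniform on a subgroup of the zero-sum vectors, and the target risk is at least $m^{1-o}$. Take the least power of two $m$ with $m^{-o}\le\varepsilon/2$. Then $m\le2(2/\varepsilon)^{1/o}$, so

$$\omega(\varepsilon)\ge m^{1-o}\ge2^{-n}\varepsilon^{1-1/n}.$$

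This completes (c). $\square$

### B.5 Proof of Corollary 1

Suppose neither set has a breach. Some source $i$ shares $Y$, since otherwise $\{Y\}$ would be a breach for $\{Y\}\cup Pa_Y$. Step 1 gives $e:=R_{\hat P}(h)\le\Gamma^nR_{P^i}(h)$.

Under $\hat P$, the label is independent of $\mathbf X$ given $\mathbf X\cap Pa_Y$. So there is a Bayes classifier $h_0$ on $\mathbf X$ that depends only on $\mathbf X\cap Pa_Y$. It satisfies $R_{\hat P}(h_0)\le e$, and hence $\mu(h\ne h_0)\le2e$.

Apply (5) and (6) to the loss of $h_0$, with $\mathbf S=(\{Y\}\cup Pa_Y)\setminus\mathbf L_0$, and sum over the values of $Y$. This gives $R_{P^*}(h_0)\le\Gamma^ne$. Next, (6) with $\mathbf S=\mathbf X$ gives

$$P^*(h\ne h_0)\le\sum_\ell P_\ell^*(h\ne h_0)\le2|\Omega_Y|\Gamma^ne.$$

Adding the two bounds proves the inequality.

For the converse, use the construction for a breached block, with $\mathbf W=\mathbf X\cup\{Y\}$. If $\{Y\}\cup Pa_Y$ has a breach, take $h\equiv0$. If $\mathbf X$ has a breach, the construction makes $Y\equiv1$, and we let $h$ output $0$ when the test is passed and $1$ otherwise. In both cases $h$ errs exactly when the test is passed. $\square$

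## C Limitations

The constants in Thms. 2 and 3 do not depend on dimension, but they grow at least exponentially with the number of nodes. The data-dependent constant of Thm. 1 can be much smaller. The negative results concern the class of all losses on $\mathbf W$, so a particular loss may still transfer across a breach. They also rely on the nonparametric model class of [1], and smoothness assumptions on the true mechanisms could exclude the constructions.

Thms. 1 and 2 and the lower bounds of Thm. 3 place no restriction on the graph. The upper bounds of Thm. 3 require a separated diagram, and we have no complete criterion for other mixtures of categorical and high-dimensional variables. We also do not determine the exact rate in case (c).
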